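# Noise First, Invariants Second: Data Swapping as a TopDown-Type Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TopDown Algorithm of the 2020 U.S. Census takes a differentially private (DP) measurement of the data and then post-processes it using the exact invariants. Data swapping has no visible measurement phase. Bailie, Gong and Meng showed that both methods are DP subject to their invariants. We ask whether swapping can also be written in two phases, and whether every mechanism with such a guarantee can.

The Permutation Swapping Algorithm can, exactly and at nearly its own budget. With swap rate $p\le 1/2$, and at most $b$ records and $K$ cells per stratum, an invariant-free pure DP measurement with budget $\ln(b+K)+O(\ln(1/p))$ suffices, while $\ln b-3$ is necessary. The dependence on $K$ disappears under approximate DP, or if the selected records are shuffled rather than deranged. General mechanisms behave very differently. With $n$ records and $J$ invariant population totals, separating the two phases multiplies the pure DP budget by $\Theta_J(n^{1-1/J})$ in the worst case.

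## Media Summary

In 2010 the Census Bureau protected households by exchanging their locations. In 2020 it added noise to counts and then repaired them to agree with certain exact totals. We show that a standard mathematical model of the first method is an instance of the second design, so part of each method's protection can be measured in the same way. The risk created by the exact totals remains a separate matter.

## 1. Motivations and Contributions

### 1.1. One Kind of Guarantee, Two Designs

Bailie, Gong and Meng (2025), hereafter BGM, study the Permutation Swapping Algorithm (PSA) and the TopDown Algorithm (TDA; Abowd et al., 2022). Each releases some statistics exactly. These *invariants* partition the possible data sets into *universes*, and BGM prove that each algorithm satisfies a DP inequality within every universe.

The TDA has a further property that this guarantee does not record. It factors into a measurement that is DP across *all* data sets, followed by a step that sees only the measurement and the invariants. Everything it reveals beyond the invariants passes through an ordinary DP mechanism.

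Every two-phase algorithm of this kind is DP subject to its invariants (BGM, proof of Theorem 2; Cho & Awan, 2024, Proposition 4). We have not found the converse posed. *Does swapping have a noisy measurement file? Does every mechanism that is DP subject to invariants have one, and at what budget?*

The closest result is the extension theorem of Borgs et al. (2018): an $\varepsilon$-DP mechanism on one universe extends to all data sets with budget $2\varepsilon$. That extension depends on the universe, whereas a measurement must serve every universe at once. Running all the extensions side by side multiplies the budget by the number of universes.

### 1.2. Main Contributions

First, we show that the PSA has an exact two-phase implementation (Theorem 1). For a fixed swap rate and $K\le b$, its measurement budget is $\ln b+O(1)$, which is optimal up to the additive constant (Proposition 1). Even for a single universe, the extension theorem applied to BGM's budget gives only $2\ln b+O(1)$.

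Second, we show that this does not follow from the DP specification. When the invariants are population totals, we determine the worst-case cost of separating the phases, up to constants depending on the number of totals (Theorem 2). We treat pure DP and, with a small error tolerance, zero-concentrated DP (zCDP).

Appendix A reviews other related work. Appendices B–D contain the proofs.

## 2. Invariants and Two-Phase Implementations

We identify a data set $x$ with its histogram. Data sets of equal size are at Hamming distance $d(x,x')=\frac12\|x-x'\|_1$. Write $T(\cdot\mid x)$ for the output law of a mechanism and $c(x)$ for its invariants.

A mechanism has *pure budget $\varepsilon$ subject to $c$* if
$$T(E\mid x)\le e^{\varepsilon d(x,x')}\,T(E\mid x')$$
for all events $E$ whenever $c(x)=c(x')$. It has *zCDP budget* $\varepsilon$ if, for the same pairs, the Rényi divergence of each order $\lambda>1$ is at most $\lambda\varepsilon^2d(x,x')^2$. This is BGM's parametrization of the definition of Bun and Steinke (2016). A guarantee is *invariant-free* if it holds without the condition $c(x)=c(x')$.

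**Definition 1.** A *two-phase implementation* of $T$ consists of a mechanism $M$, called the *measurement*, and a Markov kernel $g$, called the *post-processor*, such that
$$T(\cdot\mid x)=\int g(\cdot\mid y,c(x))\,M(dy\mid x)\qquad\text{for all }x.$$
Its *measurement budget* is the invariant-free budget of $M$. An implementation *with error $\zeta$* requires only that the two sides be within total variation distance $\zeta$.

The measurement budget has a reading for a single respondent. Replace that respondent's record in the measurement phase, and keep the true invariants in the second phase. Under pure budget $\eta$, no output probability changes by more than a factor $e^\eta$. The PSA's own specification makes no such comparison, because no swapping universe contains two data sets at distance one.

## 3. A Two-Phase Analysis of Data Swapping

### 3.1. Deranging and Shuffling

Within each matching stratum, the data form an $\mathcal H\times\mathcal S$ table of holding categories by swapping categories. It has $K=\mathcal H\mathcal S$ cells, and the invariants are its row and column totals.

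The PSA treats the strata independently. In each stratum with at least two records, it selects records independently with probability $p$, redrawing if exactly one is selected. It applies a uniform derangement to their swapping values and outputs the resulting table. The *shuffling variant* makes no redraw and applies a uniform permutation instead.

We take $0<p\le1/2$ and set $o=p/(1-p)$. The domain consists of all data sets with at most $b$ records per stratum, where $b\ge3$ is fixed in advance. Theorem 1 of BGM states that, subject to the invariants, the PSA has pure budget
$$\varepsilon_{\mathrm{PSA}}=\ln(b+1)-\ln o.\tag{1}$$

### 3.2. Swapping Has a Noisy Measurement File

Define $q\in[p/3,\,0.21]$ by $(1-q)^3=1-p$, and let $a=q^2/(100b)$.

> **Algorithm 1: The measurement $M_0$.**
> 1. Delete each record independently with probability $q$.
> 2. Add to each cell an independent count $W$ with $\mathsf P(W=j)=(1-a)a^j$, $j\ge0$.
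> 3. Output the resulting table.

**Theorem 1.** *The following implementations are exact, and all implied constants are absolute.*

*(a) For every $K$, the shuffling variant has a two-phase implementation with measurement $M_0$. Its pure measurement budget is at most*
$$\eta_0=\ln(100b/q^3)\le \ln b+3\ln(1/p)+8.$$

*(b) The PSA has a two-phase implementation with pure measurement budget $\ln(b+K)+O(\ln(1/p))$.*

*(c) For every $K$, the PSA has a two-phase implementation whose measurement is invariant-free $(\eta_\delta,\delta)$-DP for all $\delta\in(0,1)$, where*
$$\eta_\delta=\eta_0+O\big(\sqrt{\eta_0+\ln(1/\delta)}\big).$$

The proof is in Appendix B, and we sketch it here. Deleted records are easy to handle, since the post-processor can treat them as selected and refill the margins at random. Added records are the difficulty. When $K$ is of order $b^2$, there are order $b$ of them, and they look like real records.

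We remove their effect by inverting the geometric noise, which gives an alternating sum for the post-processor. The main step is to show that this sum is nonnegative. We do so by writing it as a positive combination of partition functions of weakly interacting systems. Parts (b) and (c) then pass from shuffles to derangements by reweighting the measurement.

The leading term cannot be improved (Appendix C).

**Proposition 1.** *Let $\mathcal H,\mathcal S\ge3$ and $0\le\delta\le1/b$. If the measurement in a two-phase implementation of either variant is $(\eta,\delta)$-DP, then $\eta\ge\ln b-3$.*

### 3.3. A Numerical Illustration

The table evaluates part (a) for three schemes from Table 5 of BGM, treating their largest stratum sizes as bounds fixed in advance. The values of $\eta_0$ refer to the shuffling variant.

| Stratum | $b$ | $\varepsilon_{\mathrm{PSA}}$, $p=5\%$ | $\eta_0$, $p=5\%$ | $\varepsilon_{\mathrm{PSA}}$, $p=50\%$ | $\eta_0$, $p=50\%$ |
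|---|---|---|---|---|---|
| State | 13,475,623 | 19.36 | 33.3 | 16.42 | 25.8 |
| County | 3,420,628 | 17.99 | 31.9 | 15.05 | 24.4 |
| Block group | 6,204 | 11.68 | 25.6 | 8.73 | 18.1 |

## 4. What if Only the Specification Is Known?

Consider data sets of $n$ records. Each record has one of $J\ge2$ regions and an attribute in a finite set $\mathcal V$. The invariants are the $J$ regional totals. Let $r=1$ for pure DP and $r=2$ for zCDP, and use the same flavor for the mechanism and the measurement.

**Theorem 2.** *There is a constant $C$, depending only on $J$, with the following property. Let $0<\varepsilon\le1$, let $t$ be an integer with $C/\varepsilon\le t\le n$, and put*
$$\zeta=e^{-(\varepsilon t)^r},\qquad \eta^*=\varepsilon\,t^{(J-1)/(J-1+r)}.$$

*(a) For every $\mathcal V$, every mechanism with budget $\varepsilon$ subject to the totals has an implementation with error $\zeta$ and measurement budget at most $C\eta^*$. If $r=1$ and $t=n$, the implementation can be made exact.*

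*(b) For some $\mathcal V$, there is such a mechanism for which every implementation with error $\zeta$ has measurement budget at least $\eta^*/C$.*

The proof is in Appendix D. Exact implementation under pure DP thus costs a factor $\Theta_J(n^{1-1/J})$ in the worst case. A single free total already costs a factor of order $\sqrt n$.

The reason is that invariants can choose which question is asked. A mechanism may answer a different question in each universe. A DP measurement cannot reliably tell nearby universes apart, so it must answer all of their questions together.

## 5. Discussion

BGM stress that budgets attached to different invariants have different units. Theorem 1 gives swapping a budget attached to no invariants, like that of the TDA's measurement phase. The disclosure caused by the invariants can then be examined separately. This does not rank the two methods, since their protection units differ and swapping releases many more invariants. Theorem 2 shows that the measurement budget carries information that the specification omits.

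Our results have limits. We do not claim that the post-processors are efficient or that the dependence on $p$ is optimal. We have not determined whether $K$ can be removed from Theorem 1(b). The lower bound in Theorem 2 uses a large attribute set, and its zCDP upper bound is proved only with the stated error.

## References

Abowd, J. M., et al. (2022). The 2020 Census Disclosure Avoidance System TopDown Algorithm. *Harvard Data Science Review*, Special Issue 2.

Bailie, J., Gong, R., & Meng, X.-L. (2025). A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449.

Bailie, J., Gong, R., & Meng, X.-L. (2026). Differential privacy meets invariant statistics: Some conundrums in quantifying trade-offs. arXiv:2504.15246.

Bassily, R., & Smith, A. (2015). Local, private, efficient protocols for succinct histograms. *STOC*.

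Blocki, J., Blum, A., Datta, A., & Sheffet, O. (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.

Borgs, C., Chayes, J., Smith, A., & Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.

Bun, M., & Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Cho, Y. H., & Awan, J. (2024). Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *AMS Translations, Series 2*, 177.

Gao, J., Gong, R., & Yu, F.-Y. (2022). Subspace differential privacy. *AAAI*.

Gong, R., & Meng, X.-L. (2020). Congenial differential privacy under mandated disclosure. *FODS*.

Gupte, M., & Sundararajan, M. (2010). Universally optimal privacy mechanisms for minimax agents. *PODS*.

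Hardt, M., & Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Kotecký, R., & Preiss, D. (1986). Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103.

Rastogi, V., Suciu, D., & Hong, S. (2007). The boundary between privacy and utility in data publishing. *VLDB*.

Zhu, K., et al. (2023). Privacy and bias analysis of disclosure avoidance systems. arXiv:2301.12204.

## Appendix A. Other Related Work

Gong and Meng (2020), Gao et al. (2022) and Cho and Awan (2024) develop definitions and mechanisms for DP with invariants. Bailie et al. (2026) discuss the difficulty of weighing invariants against budgets. Zhu et al. (2023) obtain a DP relative of swapping by replacing swaps with random draws, which changes the output law.

Several of our tools are borrowed. Random deletion and insertion of records was used by Rastogi et al. (2007). Gupte and Sundararajan (2010) invert geometric noise on a single count to decide which mechanisms can be derived from it. Lemma 1 is a standard polymer argument in the manner of Kotecký and Preiss (1986) and Dobrushin (1996), proved here to obtain an explicit constant. Lemma 2 resembles the rejection-sampling device of Bassily and Smith (2015). Appendix D uses stable projections (Blocki et al., 2013) and packing (Hardt & Talwar, 2010).

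## Appendix B. Proof of Theorem 1

### B.1. Preliminaries

We implement the strata independently. Thus $x$ denotes one table with $n=|x|\le b$ records. Write $T$ for the PSA, $U$ for the shuffling variant, $1_u$ for a single record in cell $u$, and $(m)_j=m(m-1)\cdots(m-j+1)$.

Call a nonnegative kernel $A$ *$(\alpha,\beta)$-regular* if
$$\beta A(y\mid x)\le A(y\mid x+1_u)\le\alpha^{-1}A(y\mid x)$$
for all $y$, $u$ and $|x|<b$. Suppose each stratum's measurement is $(\alpha,\beta)$-regular. Comparing two data sets through their cellwise minimum shows that the full measurement has pure budget $\ln(1/(\alpha\beta))$.

**Lemma 1.** *Consider finitely many items and sites, where each item touches between one and three sites. For a set $I$ of items, let $I_\xi$ be those touching site $\xi$. Let real weights $\lambda_i$ and real functions $\psi_\xi$ satisfy*
$$|\psi_\xi|\le1,\qquad\psi_\xi(\emptyset)=1,\qquad\sum_{i\text{ touching }\xi}|\lambda_i|\le0.08$$
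*for every $\xi$. Then $Z=\sum_I\prod_{i\in I}\lambda_i\prod_\xi\psi_\xi(I_\xi)$ is positive.*

*Proof.* Call two items adjacent if they share a site, and put $\mu_i=(4/3)^2|\lambda_i|$. For a site $\xi$, sum $\prod_{i\in\Gamma}\mu_i$ over the empty set and all connected sets $\Gamma$ that touch $\xi$ and have at most $m$ items. Let $S_m$ be the largest such sum, so $S_0=1$.

Remove from $\Gamma$ the items touching $\xi$. The remaining components have disjoint sites, and each touches another site of a removed item. A removed item has at most two other sites. Hence
$$S_m\le\max_\xi\prod_{i\text{ touching }\xi}(1+\mu_iS_{m-1}^2)\le\exp\big(0.08\cdot\tfrac{16}{9}S_{m-1}^2\big).$$
Since $e^{2/9}<5/4$, induction gives $S_m\le5/4$ for all $m$.

For a set $X$ of sites, let $Z(X)$ be the sum $Z$ restricted to items whose sites all lie in $X$. Then $Z(\emptyset)=1$. We show by induction on $|X|$ that $Z(X)\ge\frac34Z(X-\xi)>0$ for $\xi\in X$.

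Classify $I$ by its component $\Gamma$ touching $\xi$, if there is one. This gives
$$Z(X)\ge Z(X-\xi)-\sum_{\Gamma\ne\emptyset}\Big(\prod_{i\in\Gamma}|\lambda_i|\Big)Z(X\setminus\mathrm{sites}(\Gamma)).$$
The set $\Gamma$ touches at most $2|\Gamma|$ sites besides $\xi$. By induction, the last factor is at most $(4/3)^{2|\Gamma|}Z(X-\xi)$. The subtracted sum is therefore at most $\frac14Z(X-\xi)$. ∎

The next lemma turns a constant-factor approximation into an exact implementation. Write $Ag(z\mid x)=\sum_yA(y\mid x)g(z\mid y,c(x))$.

**Lemma 2.** *Let $A$ be $(\alpha,\beta)$-regular, not necessarily normalized. Let each $g(\cdot\mid y,\gamma)$ be a distribution on tables with margins $\gamma$. Suppose $T/C_1\le Ag\le C_2T$, and put $C=C_1C_2$. Then $T$ has an exact implementation with an $(\alpha/C,\beta/C)$-regular measurement.*

*Proof.* For $z$ with the margins of $x$, put $\tau_x(z)=T(z\mid x)/Ag(z\mid x)\in[1/C_2,C_1]$. The measurement outputs $y$ together with one proposed table $\omega_\gamma$ for each of the finitely many margins $\gamma$. Its law is
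$$M(y,\omega\mid x)=A(y\mid x)\,\tau_x(\omega_{c(x)})\prod_\gamma g(\omega_\gamma\mid y,\gamma).\tag{2}$$
Summing over all $(y,\omega)$ with $\omega_{c(x)}=z$ gives $T(z\mid x)$. So $M$ is a probability kernel, and returning $\omega_{c(x)}$ implements $T$. The product in (2) does not depend on $x$, which gives regularity. ∎

### B.2. Proof of Part (a)

**The budget.** We have $M_0(y\mid x+1_u)=qM_0(y\mid x)+(1-q)M_0(y-1_u\mid x)$. The geometric law gives $M_0(y-1_u\mid x)\le M_0(y\mid x)/a$. Thus $M_0$ is $(a,q)$-regular, and its budget is at most $\eta_0$.

**Completing a table.** Fix the margins. A *line* $\ell$ is a row or a column, $n_\ell$ is its margin, and $F_\ell$ is the total of a table $F$ on that line. A cell is *active* if both of its margins are positive. Each line has at most $n$ active cells.

If $F_\ell\le n_\ell$ for all $\ell$, we *complete* $F$ by matching the unused row places uniformly to the unused column places. A table $z\ge F$ with the given margins results with probability
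$$\phi_z(F)=\frac{\prod_\ell(n_\ell-F_\ell)!}{(n-|F|)!\,\prod_u(z_u-F_u)!}.$$
Set $\phi_z(F)=0$ if $F\not\le z$. For $z'=z-F\ge0$ and $0\le G\le z'$,
$$\frac{\phi_z(F+G)}{\phi_z(F)}=(|z'|)_{|G|}\,\frac{\prod_u(z'_u)_{G_u}}{\prod_\ell(z'_\ell)_{G_\ell}}.\tag{3}$$

**A rule for arbitrary tables.** Given any table $Y$, discard the records in inactive cells. Name the others $(u,i)$, $1\le i\le Y_u$, and order them lexicographically. Each line $\ell$ *shortlists* its first $n_\ell$ records, or all of them if it has fewer. It *approves* each shortlisted record independently with probability $1-q$.

The records approved by both of their lines respect the margins, so we can complete them. Let $f_z(Y)$ be the probability of obtaining $z$. Let $R_z(y)$ be the expectation of $f_z$ after each record of $y$ is deleted independently with probability $q$.

If $x$ has the given margins, every record that survives deletion is shortlisted. Each record of $x$ is then retained independently with probability $(1-q)^3=1-p$. Therefore
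$$R_z(x)=U(z\mid x).\tag{4}$$

**The post-processor.** Let $\mathcal A$ be the set of active cells, and define
$$g(z\mid Y)=(1-a)^{-|\mathcal A|}\sum_{V\subseteq\mathcal A}(-a)^{|V|}f_z(Y+V),\tag{5}$$
where $Y+V$ has one new record in each cell of $V$. Since $\sum_zf_z=1$, we have $\sum_zg(z\mid Y)=1$.

For any bounded sequence $h$, the sum $\sum_{j\ge0}a^j[h(j)-ah(j+1)]$ telescopes to $h(0)$. Applying this in each active cell gives
$$\mathsf E\,g(z\mid Y+W)=f_z(Y).\tag{6}$$
By (4) and (6), $M_0g=U$. It remains to prove that $g\ge0$.

**Inserting records.** Let $V$ be any set of new records in active cells, with several per cell allowed. Let $B=(B_\ell)$ specify which old records each line approves. Write $P(B)$ for its probability before the insertion, and $F$ for its table of twice-approved records.

Let $V_\ell$ be the new records on line $\ell$, let $V'_\ell\subseteq V_\ell$ be those it approves, and let $G$ be the twice-approved new records. We claim that
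$$f_z(Y+V)=\sum_BP(B)\sum_{(V'_\ell)}\Big(\prod_\ell\chi_\ell\Big)\phi_z(F+G),\qquad0\le\chi_\ell\le q^{-|V'_\ell|}.\tag{7}$$
Here, for fixed $Y$ and $B$, the factor $\chi_\ell$ depends only on $(V_\ell,V'_\ell)$, and it equals $1$ if $V_\ell=\emptyset$.

Insertion never brings an old record onto a shortlist, so only those $B$ with $P(B)>0$ can occur. Suppose $i$ new records enter the shortlist of $\ell$ and $j$ old records leave it. Then $j\le i$. The probability of approving exactly $B_\ell\cup V'_\ell$, divided by the earlier probability of approving exactly $B_\ell$, is either zero or
$$(1-q)^{|V'_\ell|}\,q^{\,i-j-|V'_\ell|}\le q^{-|V'_\ell|}.$$
Taking $\chi_\ell$ to be this ratio proves (7).

**Positivity.** Substitute (7) into (5). Terms with $F\not\le z$ vanish, so the sum in (5) has the form $\sum_{B:F\le z}P(B)\phi_z(F)Z_B$. We show that each $Z_B$ is a sum of the kind in Lemma 1.

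Put $z'=z-F$ and $k=|z'|$. The factor $(k)_{|G|}$ in (3) counts the ways to give the records of $G$ distinct labels from $\{1,\dots,k\}$. Take as sites the lines and these $k$ labels. Each active cell $u=(h,s)$ supplies the following items, which describe the fate of its new record.

- Three items stand for approval by neither line, by the row only, and by the column only. They touch $h$ and $s$, and have weights $-a$, $-a/q$ and $-a/q$.
- If $z'_u\ge1$, one item for each label stands for approval by both lines. It touches $h$, $s$ and that label, and has weight $-ae^2q^{-2}z'_u/(z'_hz'_s)$.

For a label, let $\psi$ indicate that at most one chosen item touches it. For a line, let $\psi_\ell=0$ if two of its chosen items come from the same cell. Otherwise let
$$\psi_\ell=\chi_\ell\,q^{|V'_\ell|}\,\frac{(z'_\ell/e)^{G_\ell}}{(z'_\ell)_{G_\ell}},$$
where $G_\ell\le z'_\ell$ holds automatically. By (3), the resulting sum $Z$ is exactly $Z_B$.

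We have $0\le\psi_\ell\le1$, by (7) and the inequality $(m)_j\ge(m/e)^j$ for $j\le m$. The total absolute weight at a line is at most
$$an(1+2/q)+ae^2k/q^2\le8an/q^2\le0.08.$$
At a label it is at most $ae^2k/q^2\le0.08$. Lemma 1 gives $Z_B>0$, and so $g\ge0$. ∎

### B.3. Comparing Derangements With Shuffles

Put $w_0(k)=(1-p)^no^k/k!$. For $k\ne1$, the number of derangements of $k$ objects lies in $[k!/3,\,k!]$. The probability of selecting exactly one record is at most $1/2$. Hence the PSA gives each permutation that moves $k$ records a probability $w(k)$ with
$$w_0(k)\le w(k)\le6w_0(k).\tag{8}$$

The shuffling variant can produce the same permutation after selecting $j$ further records. Its probability is
$$w_U(k)=w_0(k)\sum_{j\ge0}L_j(k),\qquad L_j(k)=\binom{n-k}{j}\frac{o^jk!}{(k+j)!}.$$
Since $(k+j)!/k!\ge\max\{j!,(k+1)^j\}$, for every $\lambda>0$ we have
$$\sum_jL_j(k)\lambda^j\le\min\big\{e^{2\sqrt{\lambda no}},\ e^{\lambda no/(k+1)}\big\}.\tag{9}$$
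As $o\le2p$, it follows that
$$T/6\le U\le e^{2\sqrt{2pn}}\,T.\tag{10}$$

### B.4. Proof of Part (b)

The two laws differ substantially only on permutations that move few records. We treat these separately and then apply Lemma 2.

Let $\theta=c_0p/\ln(1/p)$. For a sufficiently small absolute constant $c_0>0$, we have $6\theta\le1$ and
$$18\theta\ln(1/q)+30\theta\ln\frac{e}{6\theta}\le\frac p4.\tag{11}$$
Put $\alpha=pq^2/(100(b+K))$ and $\beta=pq/16$. Then $\alpha\le a$, $\beta\le q$ and $\alpha\beta\le e^{-\varepsilon_{\mathrm{PSA}}}$. The kernel $A$ has two branches with disjoint output spaces.

**First branch: many records move.** Run $M_0$, and weight each outcome by $\min\{1,e^{m-\theta n}\}$, where $m$ is the number of deleted records. Call this kernel $A_1$.

An extra record multiplies the weight by a factor in $[1,e]$ if it is deleted, and by at most $1$ otherwise. Since $eq+(1-q)/a\le1/a$, the calculation for $M_0$ shows that $A_1$ is $(a,q)$-regular.

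Post-process with (5). By (6), the result is the shuffling variant with each permutation given weight
$$w_1(k)=w_0(k)\sum_jL_j(k)\,\kappa(k+j).$$
Here $\kappa(i)=\mathsf E\min\{1,e^{m-\theta n}\}$ for $m\sim\mathrm{Bin}(i,q/p)$. In particular, $\kappa(i)\le\min\{1,e^{i-\theta n}\}$.

If $k\ge\theta n/2$, then (9) gives $w_1/w_0\le e^{2o/\theta}$. Otherwise it gives $w_1/w_0\le e^{-\theta n/2+2\sqrt{eno}}\le e^{2eo/\theta}$.

If $k>6\theta n$, then $\kappa(k)\ge\mathsf P(m\ge k/6)\ge1/5$, because $m\le k$ and $\mathsf Em\ge k/3$. Together with (8), these bounds give
$$w_1(k)\le e^{11p/\theta}w(k)\ \text{ for all }k,\qquad w_1(k)\ge w(k)/30\ \text{ for }k>6\theta n.\tag{12}$$

**Second branch: few records move.** Let $T_{\rm few}(y\mid x')$ be the probability that the PSA moves at most $6\theta|x'|$ records and outputs $y$. Define
$$A_2(y\mid x)=\max_{|x'|\le b}\ \alpha^{j_+}\beta^{j_-}\,T_{\rm few}(y\mid x'),$$
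where $j_+=|(x'-x)_+|$ and $j_-=|(x-x')_+|$. Adding a record to $x$ multiplies each term by $1/\alpha$ or by $\beta$. So $A_2$ is $(\alpha,\beta)$-regular.

If $y$ has the margins of $x$, the post-processor returns $y$. For such $y$, only those $x'$ in the universe of $x$ contribute, and (1) gives
$$T_{\rm few}(y\mid x)\le A_2(y\mid x)\le T(y\mid x).\tag{13}$$

For any other $y$, it returns $z$ with probability $R_z(y)$, computed with the margins of $x$. The mass that these outputs send to $z$ is at most
$$\mathcal E(z)=\sum_{x'}\alpha^{j_+}\beta^{j_-}\sum_yT_{\rm few}(y\mid x')R_z(y).$$
We show that $\mathcal E(z)\le7e^4\,T(z\mid x)$.

**Three bounds on $R_z$.** Put
$$\Lambda_u=q^{-2}\big(1+n\mathbf 1\{z_u\ge1\}\big),\qquad\Phi(G)=n^{|G|}\frac{\prod_u(z_u)_{G_u}}{\prod_\ell G_\ell!}.$$
For any table $y$ and any set $V$ of new records,
$$qR_z(y)\le R_z(y+1_u)\le\Lambda_uR_z(y),\qquad R_z(y+V)\le q^{-2|V|}R_z(y)\sum_{G\subseteq V}\Phi(G).\tag{14}$$

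The first inequality holds because the new record is deleted with probability $q$. For the other two, use (7). A twice-approved record contributes at most $q^{-2}$. The other three possibilities together contribute at most $1+2/q\le q^{-2}$. The ratio (3) is at most $\Phi(G)$, and for $G=1_u$ it is at most $n\mathbf 1\{z_u\ge1\}$. This proves both bounds for $f_z$. The bounding factors increase with $V$, so they also hold after deleting records and discarding inactive ones.

**The inner sum.** Fix $x'$, and put $n'=|x'|$ and $N=\max\{n,n'\}$. A permutation $\sigma$ that moves $j$ records replaces them by a set $V_\sigma$ of $j$ new records. By (14), its output $y$ satisfies
$$R_z(y)\le q^{-3j}R_z(x')\sum_{G\subseteq V_\sigma}\Phi(G).$$

Fix a table $G$ of size $i$. There are at most $\prod_\ell(x'_\ell)_{G_\ell}/\prod_uG_u!$ ways to specify $i$ assignments of $\sigma$ that produce $G$. Each extends to at most $\binom{n'}j(j-i)!$ permutations that move $j$ records. Therefore
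$$\begin{aligned}
\frac1{j!}\sum_\sigma\sum_{G\subseteq V_\sigma}\Phi(G)
&\le\binom{n'}j\sum_{i\le j}\frac{n^i}{i!}\sum_{|G|=i}\prod_u\binom{z_u}{G_u}\prod_\ell\binom{x'_\ell}{G_\ell}\\
&\le\binom{n'}j\sum_{i\le j}\frac{n^i}{i!}\binom ni\binom{n'}i^2.
\end{aligned}$$

Let $Q=\sum_{i\le6\theta N}N^i/i!$, so that $Q\le(e/(6\theta))^{6\theta N}$. Sum over $j\le6\theta n'$, using (8), $o\le1$, (11) and $n'\ge N-j_-$. This gives
$$\sum_yT_{\rm few}(y\mid x')R_z(y)\le6e^{-pn'}q^{-18\theta N}Q^5R_z(x')\le6e^{-3pn/4}\,2^{j_-}R_z(x').$$

**The outer sum.** We have $\alpha\Lambda_u\le1/2$ and $\sum_u\Lambda_u\le q^{-2}(K+n^2)$. Pass from $x$ to $x'$ one record at a time in (14) to obtain
$$\begin{aligned}
\sum_{x'}\alpha^{j_+}(2\beta)^{j_-}R_z(x')
&\le R_z(x)\,(1+2\beta/q)^n\prod_u(1-\alpha\Lambda_u)^{-1}\\
&\le R_z(x)\,e^{pn/8+p(n+1)/50}.
\end{aligned}$$
By (4) and (10),
$$\mathcal E(z)\le7e^{-pn/2+2\sqrt{2pn}}\,T(z\mid x)\le7e^4\,T(z\mid x).$$

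**Conclusion.** The combined kernel $A$ is $(\alpha,\beta)$-regular. By (12), (13) and the last bound, the combined post-processor $g$ satisfies
$$T/30\le Ag\le\big(e^{11p/\theta}+1+7e^4\big)T.$$
Since $p/\theta=O(\ln(1/p))$, Lemma 2 gives the budget
$$\ln\frac1{\alpha\beta}+O(\ln(1/p))=\ln(b+K)+O(\ln(1/p)).\qquad∎$$

### B.5. Proof of Part (c)

Use the measurement (2) with $A=M_0$ and the post-processor (5). This implements the PSA exactly. By (10), $\tau_x=T/U$ lies in $[e^{-2\sqrt{2pn}},6]$. Let $\bar M$ denote (2) without the factor $\tau_x$. It has pure budget $\eta_0$, and under it $\omega_{c(x)}$ has law $U(\cdot\mid x)$.

We first show that $\tau_x$ is rarely small. Let $k$ be the number of records that the shuffling variant moves. By (8), (9) and Chernoff's bound,
$$\mathsf P_U(k<pn/4)\le2e^{2\sqrt{2pn}-9pn/32}=O(e^{-pn/4}).$$
For $k\ge pn/4$, (9) gives $w(k)/w_U(k)\ge e^{-8}$. Also $\tau_x(z)=\mathsf E_U[w(k)/w_U(k)\mid z]$. So $\tau_x(z)<e^{-9}$ forces $\mathsf P_U(k<pn/4\mid z)>1/2$. Finally, $\tau_x<e^{-t}$ is impossible unless $pn>t^2/8$. Markov's inequality now gives
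$$\mathsf P_U(\tau_x<e^{-t})=O(e^{-t^2/32})\qquad(t\ge9).\tag{15}$$

Two neighboring data sets $x,x'$ differ in at most two strata, and the other strata can be ignored. On these two,
$$M(\cdot\mid x)\le36\,\bar M(\cdot\mid x)\le36e^{\eta_0}\bar M(\cdot\mid x').$$
Outside the event that a factor $\tau_{x'}$ is below $e^{-t}$, we have $\bar M(\cdot\mid x')\le e^{2t}M(\cdot\mid x')$. By (15), that event has probability $O(e^{\eta_0-t^2/32})$ under $M(\cdot\mid x)$. A choice of $t=O(\sqrt{\eta_0+\ln(1/\delta)})$ makes this at most $\delta$. We may then take $\eta_\delta=\eta_0+2t+\ln36$. ∎

## Appendix C. Optimality of Theorem 1

*Proof of Proposition 1.* As in the tightness argument of BGM, we exchange two unique records. Let $x$ consist of $(1,1)$, $(2,2)$ and $b-2$ copies of $(3,3)$, all in one stratum. Obtain $x'$ by replacing the first two records with $(1,2)$ and $(2,1)$.

On input $x$, either variant outputs $x$ with probability at least $(1-p)^2/2\ge1/8$. On input $x'$, it outputs $x$ only if the first two records form a 2-cycle. A uniform permutation has at most $1/2$ such cycles in expectation, and by the bounds before (8) a uniform derangement has at most $3/2$. By symmetry, this particular cycle has probability at most $\frac32/\binom b2\le9/(2b^2)$.

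The two data sets have the same invariants and are at distance two. Applying the measurement's guarantee twice gives
$$\frac18\le\frac{9e^{2\eta}}{2b^2}+(1+e^\eta)\delta\le\frac92\Big(\frac{e^\eta}b\Big)^2+2\,\frac{e^\eta}b.$$
Hence $e^\eta\ge b/18$, and $\ln18<3$. ∎

## Appendix D. Proof of Theorem 2

Put $L=(\varepsilon t)^r$ and $w=\lceil t^{r/(J-1+r)}\rceil$. Both $t/w$ and $w^{(J-1)/r}$ are of order $\eta^*/\varepsilon$, with constants depending only on $J$. By enlarging $C$, we may assume that $L$ and $t$ are large.

To release a histogram *with budget $\eta$* means to add independent noise to its counts. The noise is Laplace with scale $2/\eta$ if $r=1$, and Gaussian with standard deviation $1/\eta$ if $r=2$.

We use two standard facts (see Bun & Steinke, 2016). Under adaptive composition, the $r$th powers of budgets add. The divergences defining both flavors are jointly quasi-convex.

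### D.1. The Upper Bound

For a vector $\gamma$ of totals, define $T_\gamma$ on all data sets as follows. In region $j$, keep a uniformly random set of $\gamma_j$ records, or pad with a fixed default record if there are too few. Then run $T$.

Realize the selection through independent random priorities. Inserting or deleting a record changes at most one kept record. Thus data sets at distance $\Delta$ have projections coupled at distance at most $2\Delta$. By quasi-convexity, $T_\gamma$ has invariant-free budget $2\varepsilon$. It agrees with $T$ when $c(x)=\gamma$.

The measurement first releases $J-1$ of the totals with budget $\eta_1=C'\varepsilon t/w$. For a suitable $C'$ depending on $J$, the probability $\zeta'$ that some noise term exceeds $w$ in absolute value is at most $e^{-L}/2$. This probability does not depend on $x$.

Next, it runs $T_\gamma$ independently for every $\gamma$ within $w$ of the noisy totals in each of these coordinates. Its budget $\eta$ satisfies
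$$\eta^r\le\eta_1^r+(2w+1)^{J-1}(2\varepsilon)^r,$$
so $\eta\le C\eta^*$. The post-processor returns the result for $\gamma=c(x)$, which is present except with probability $\zeta'\le\zeta$.

Now let $r=1$ and $t=n$. Fix a reference data set $x_\gamma$ in each universe. For $c(x)=\gamma$,
$$T(\cdot\mid x)\ge e^{-\varepsilon n}T(\cdot\mid x_\gamma)\ge2\zeta'\,T(\cdot\mid x_\gamma).$$
Therefore
$$T'(\cdot\mid x)=\frac{T(\cdot\mid x)-\zeta'\,T(\cdot\mid x_\gamma)}{1-\zeta'}$$
is a mechanism. It has budget $2\varepsilon$ subject to the totals, because $s\mapsto\ln(e^s-B)$ is 2-Lipschitz where $e^s\ge2B$.

Apply the construction to $T'$, and draw from $T(\cdot\mid x_{c(x)})$ when the required result is absent. The output law is exactly $T(\cdot\mid x)$. ∎

### D.2. The Lower Bound

Suppose a mechanism has invariant-free budget $\eta$, and $d(x,x')\le\Delta$. Then every event satisfies
$$\mathsf P_x(E)\le e^{(\eta\Delta)^r}\sqrt{\mathsf P_{x'}(E)}.\tag{16}$$
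For $r=1$ this is immediate. For $r=2$ it follows from Cauchy–Schwarz and the bound on the Rényi divergence of order two.

**The mechanism.** Let $\Gamma=\{0,\dots,w-1\}^{J-1}$, $G=|\Gamma|$ and $Q=\lfloor e^{L/64}\rfloor$. An attribute is either blank or a vector $v\in\{1,\dots,Q\}^\Gamma$.

If the first $J-1$ totals form a vector $\gamma\in\Gamma$, the mechanism tabulates the coordinate $v_\gamma$ over the nonblank records. It adds noise with budget $\varepsilon$ and returns the value with the largest noisy count. Otherwise it returns $1$. This mechanism has budget $\varepsilon$ subject to the totals.

Let $x^v$ have all its records in region $J$, with $\lceil t/2\rceil$ attributes equal to $v$ and the rest blank. Obtain $x^{v,\gamma}$ by moving $\gamma_j$ blank records to region $j$, for each $j<J$. There are enough blank records, since $w-1\le t^{2/3}$ and $t$ is large. Also $d(x^v,x^{v,\gamma})\le Jw$.

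On $x^{v,\gamma}$, the mechanism returns $v_\gamma$ unless some noise term reaches $t/4$ in the unfavorable direction. This has probability at most $Qe^{-L/32}\le e^{-L/64}$. So an implementation $(M,g)$ with error $\zeta$ fails with probability at most $2e^{-L/64}$. Let $\eta$ be its measurement budget.

**Case 1: $(\eta Jw)^r>L/256$.** Then $\eta\ge\varepsilon t/(256Jw)\ge\eta^*/C$.

**Case 2: $(\eta Jw)^r\le L/256$.** From a single output $y$ of $M$, draw $\hat v_\gamma\sim g(\cdot\mid y,\gamma)$ for every $\gamma\in\Gamma$. The vector $\hat v$ is a post-processing of $M$ alone, so (16) applies to it.

Compare $x^v$ with $x^{v,\gamma}$. On input $x^v$, each coordinate of $\hat v$ is wrong with probability at most $\sqrt2\,e^{-L/256}\le1/4$. Hence, with probability at least $1/2$, the vector $\hat v$ agrees with $v$ in at least half of its coordinates.

Now take as input the data set of $n$ blank records in region $J$. Averaged over a uniform $v$, the same agreement has probability at most $2^GQ^{-G/2}\le e^{-GL/256}$. Fix a $v$ for which this bound holds. The blank data set is within distance $t$ of $x^v$, so (16) gives
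$$\tfrac12\le\exp\big((\eta t)^r-GL/512\big).$$
Since $L$ is large, $(\eta t)^r\ge GL/1024$. Therefore $\eta\ge\varepsilon G^{1/r}/1024\ge\eta^*/C$. ∎
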